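# Rank One Tensors in $L_p$, $p<\infty$: Order $d^{1/r}$ Deterministic Queries Are Necessary and Sufficient at Fixed Small Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product $f(x)=f_1(x_1)\cdots f_d(x_d)$ on $[0,1]^d$, with $|f_j|\le1$ and $|f_j^{(r)}|\le M$, is the simplest high-dimensional function with tensor structure. Its recovery from point queries has been studied in the uniform norm. There the known algorithms use at least order $d^{1+1/r}\varepsilon^{-1/r}$ queries for accuracy $\varepsilon$, and $2^d$ queries are necessary when $M$ is large. We show how far this can be improved when the error is measured in $L_p$, $1\le p<\infty$, for deterministic adaptive algorithms that use exact values. For every $M>0$, the minimal number of queries is asymptotic to $(\kappa_rMd/\varepsilon)^{1/r}$ as first $d\to\infty$ and then $\varepsilon\to0$. Here $\kappa_r$ is the constant of optimal univariate quadrature. For $r\ge2$, fixed accuracy and large $d$, one therefore needs far fewer queries than there are variables. For $1\le p\le2$, small $\varepsilon$, and either $M\le r!$ or $d\ge\varepsilon^{-2}$, the minimal number has order
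$$(d/\varepsilon)^{1/r}+\min\{d,\varepsilon^{-2}\}^{1+1/(2r)}\varepsilon^{-1/r},$$
up to a power of $\log(d/\varepsilon)$ in the second term.

**Key words and phrases:** rank one tensors, query complexity, lower bounds, optimal quadrature, compressed sensing

**AMS Subject Classification:** 41A25, 41A63, 65D15, 65Y20

## 1 Introduction

Tensor structure is often assumed in order to make a function of many variables accessible to computation. Even for rank one, the number of function values that this assumption saves depends on how the error is measured. This paper treats errors in the mean.

Let $\Omega=[0,1]^d$, let $r\ge1$ be an integer, and let $M>0$. We call $g\in W^r_\infty[0,1]$ *admissible* if $\|g\|_\infty\le1$ and $\|g^{(r)}\|_\infty\le M$. Bachmayr, Dahmen, DeVore and Grasedyck [1] introduced the class
$$\mathcal F^r(M):=\Big\{f(x)=\prod_{j=1}^df_j(x_j):\ f_1,\dots,f_d\text{ real and admissible}\Big\}.$$
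We denote by $n_p(\varepsilon,d)$ the least number of point queries with which a deterministic adaptive algorithm approximates every $f\in\mathcal F^r(M)$ to accuracy $\varepsilon$ in $L_p(\Omega)$. Values are exact, and only queries are counted.

The algorithm of [1] looks for a point where $f\ne0$ and then interpolates along the $d$ coordinate lines through it. The second stage alone costs order $d^{1+1/r}\varepsilon^{-1/r}$ queries. Novak and Rudolf [10] proved that $n_\infty(\varepsilon,d)\ge2^d$ for $\varepsilon<1$ and $M\ge2^rr!$. Krieg and Rudolf [7] classified the tractability of the uniform problem for all $M$. In particular, they obtained $n_\infty(\varepsilon,d)=O(d^2\varepsilon^{-1/r}\log(1/\varepsilon))$ for $M\le r!$. All these algorithms retain the second stage of [1], and we know of no better bounds for $p<\infty$.

Our main result identifies the cost for $p<\infty$, including its leading constant. With $B_r$ the Bernoulli polynomial and $K_r$ the Favard constant, put
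$$\kappa_r:=\min_{b\in\mathbb R}\int_0^1\Big|\frac{B_r(t)}{r!}-b\Big|\,dt=\frac{K_r}{(2\pi)^r}.\tag{1.1}$$
Thus $\kappa_1=1/4$ and $\kappa_2=1/32$. We prove that, for every $M>0$ and $1\le p<\infty$,
$$\lim_{\varepsilon\to0}\liminf_{d\to\infty}\frac{n_p(\varepsilon,d)}{(\kappa_rMd/\varepsilon)^{1/r}}=\lim_{\varepsilon\to0}\limsup_{d\to\infty}\frac{n_p(\varepsilon,d)}{(\kappa_rMd/\varepsilon)^{1/r}}=1.\tag{1.2}$$
In this limit, recovering the whole tensor costs as much as integrating one univariate function whose $r$-th derivative is bounded by $Md$. The curse of dimensionality disappears, and the cost is smaller by a factor of order $d$ than that of the second stage of [1].

We also give bounds that hold jointly in $d$ and $\varepsilon$. Let $k:=\min\{d,\varepsilon^{-2}\}$ and $\ell:=\log(d/\varepsilon)$. Suppose that $1\le p\le2$, that $\varepsilon\le\varepsilon_0(r,M)$, and that $M\le r!$ or $d\ge\varepsilon^{-2}$. Then
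$$c\Big[(d/\varepsilon)^{1/r}+k^{1+\frac1{2r}}\varepsilon^{-1/r}\Big]\le n_p(\varepsilon,d)\le C\Big[(d/\varepsilon)^{1/r}+\ell^{C}k^{1+\frac1{2r}}\varepsilon^{-1/r}\Big].\tag{1.3}$$
For the remaining $M$ and $d$, the lower bound still holds, and the upper bound holds after adding $C\ell^8\varepsilon^{-2}$. For $p=2$, no exponent smaller than 2 in this extra term works for all $M$. Throughout, $c$ and $C$ denote positive constants depending only on $r$ and $M$, unless a further dependence is indicated.

Algorithms with fewer than $d$ queries are known for functions that are uniformly close to functions of few variables [6]. They are also known for ridge functions with compressible directions [5] and for sparse additive models [11]. From the last two works we take the idea of applying compressed sensing to point values. The class $\mathcal F^r(M)$ carries no sparsity assumption. Each of its $d$ factors may have narrow dips at the query points, and together these dips can conceal the important variables.

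Our algorithm therefore first finds a coarse grid on which the combined effect of the dips is small. On this grid it determines $f$ up to a scalar. One quadrature along a diagonal then gives the scalar, and this last step dominates the cost when $d$ is large. Sections 2 and 3 collect the tools, §4 and §5 describe and analyze the algorithm, and §6 proves the lower bounds.

## 2 Univariate estimates

Let $g\in W^r_\infty[0,1]$, and let $J\subset[0,1]$ be an interval of length $\delta$. Taylor's formula and the equivalence of norms on polynomials give
$$\delta^s\|g^{(s)}\|_{L_\infty(J)}\le C\Big(\delta^{-1}\int_J|g|+\delta^r\|g^{(r)}\|_\infty\Big),\qquad 0\le s\le r.\tag{2.1}$$
Summing the case $s=0$ over $\nu$ equal cells, we obtain
$$\frac1\nu\sum_{i=0}^{\nu-1}|g(i/\nu)|\le C\big(\|g\|_1+\nu^{-r}\|g^{(r)}\|_\infty\big).\tag{2.2}$$

**Lemma 2.1** *There is $L=L(r,M)\ge1$ such that every admissible $g$ with $\rho:=\|g\|_\infty>0$ has the following properties.*

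(i) *$\|g'\|_\infty\le L\rho^{1-1/r}\le L$.*

(ii) *If $|g|\ge\rho/2$ everywhere, then $\|(\log|g|)^{(r)}\|_\infty\le C/\rho$.*

(iii) *If $|g|\ge1-\gamma$ everywhere, with $0<\gamma\le1/2$, then $\|(\log|g|)^{(r)}\|_\infty\le M+C\gamma$.*

**Proof:** Taking $\delta=\rho^{1/r}$ in (2.1) gives $\|g^{(s)}\|_\infty\le C\rho^{1-s/r}$, and hence (i). The derivative $(\log|g|)^{(r)}$ equals $g^{(r)}/g$ plus a fixed linear combination of products $\prod_{i=1}^q(g^{(s_i)}/g)$, where $q\ge2$, $s_i\ge1$ and $\sum s_i=r$. This gives (ii). In case (iii), applying (2.1) to $1-|g|$ gives $\|g^{(s)}\|_\infty\le C\gamma^{1-s/r}$ for $s\ge1$. Each of the products is then at most $C\gamma^{q-1}\le C\gamma$ in modulus. ■

A *shifted grid* is a set $T=\{(i+u)/m:0\le i<m\}$, where $u\in[0,1)$ and $r$ divides $m$. Let $\mathcal I$ interpolate data on $T$ by a polynomial of degree less than $r$ on each interval $[ri/m,r(i+1)/m)$. This linear operator reproduces constants. Uniformly in $u$, and for $q=1,2$, it satisfies
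$$\|g-\mathcal Ig\|_\infty\le Cm^{-r}\|g^{(r)}\|_\infty,\qquad\|\mathcal Iy\|_\infty\le C\max_{T}|y|,\qquad\|\mathcal Iy\|_q^q\le\frac Cm\sum_{t\in T}|y(t)|^q.\tag{2.3}$$

We also need a version of the classical endpoint-corrected midpoint rule that has positive weights.

**Lemma 2.2** *For $n\ge n_0(r)$ there is a quadrature rule $Q_n$ with nodes $(i-\frac12)/n$, $1\le i\le n$, whose weights are at least $1/(2n)$ and sum to one, such that*
$$\Big|Q_ng-\int_0^1g\Big|\le(\kappa_r+C/n)\,n^{-r}\|g^{(r)}\|_\infty.\tag{2.4}$$

**Proof:** Let $b$ be the minimizer in (1.1), which is zero for $r=1$. Let $\bar B_r$ be the periodic Bernoulli function. By the Euler–Maclaurin formula, the error of the midpoint rule is
$$\sum_{s=1}^{r-1}\beta_sn^{-s-1}\big(g^{(s)}(1)-g^{(s)}(0)\big)-n^{-r}\int_0^1\Big(\frac{\bar B_r(\frac12-nt)}{r!}-b\Big)g^{(r)}(t)\,dt,$$
where the $\beta_s$ depend only on $r$. The last term is at most $\kappa_rn^{-r}\|g^{(r)}\|_\infty$ in modulus.

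At each endpoint, interpolate $g$ at $r$ nodes spaced $K/n$ apart, starting with the nearest node. Subtract the boundary sum from the midpoint rule, with the derivatives of these interpolants in place of those of $g$. This changes each weight by at most $C/(Kn)$, with $C$ independent of $K$. Fix the integer $K=K(r)$ so that the change is at most $1/(2n)$. The $s$-th derivatives are reproduced to within $Cn^{s-r}\|g^{(r)}\|_\infty$, which proves (2.4). The weights sum to one because the rule is exact for constants. ■

Suppose that $g$ is admissible and $\min|g|\le1-\gamma$, with $0<\gamma\le1$. By Lemma 2.1(i), $|g|\le1-\gamma/2$ on an interval of length $c\gamma$. Consequently,
$$\log\|g\|_2\le-c\gamma^2,\qquad\text{and}\qquad Q_n\log|g|\le-c\gamma^2\quad\text{if }n\ge C/\gamma.\tag{2.5}$$

## 3 Hitting sets and sparse recovery

In §§3–5 we assume that $\varepsilon\le\varepsilon_0(r,M)$, with $\varepsilon_0$ sufficiently small. Put
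$$\lambda:=\log(1/\varepsilon),\qquad h:=\lceil C_0\lambda^3\rceil.$$
We say that a factor $f_j$ *dips* if $\min|f_j|\le1-1/(20\lambda)$. By (2.5), we can fix $C_0=C_0(r,M)$ so that the following holds.

**Remark 3.1** *If $\|f\|_2\ge\varepsilon$, then at most $h$ factors dip. If $n\ge\varepsilon^{-1/r}$ and an index set $R$ satisfies $\sum_{j\in R}Q_n\log|f_j|\ge-2\lambda$, then at most $h$ factors with $j\in R$ dip.*

To find a nonzero value we use the following theorem [3], which was applied to boxes in [10]. For a family of Borel subsets of $\Omega$ of VC dimension $v\ge1$, there are $Cv\delta^{-1}\log(2/\delta)$ points that meet every member of measure at least $\delta$. The usual measurability condition holds for the finitely parametrized family below.

**Lemma 3.2** *There is a set $P\subset\Omega$ with $\#P\le C\ell^8\varepsilon^{-2}$ on which no $f\in\mathcal F^r(M)$ with $\|f\|_2\ge\varepsilon$ vanishes identically. If $M\le r!$, one can achieve $\#P\le C\ell^8\varepsilon^{-1/r}$.*

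**Proof:** Let $q=\lceil Ch\rceil$ with $C$ large. Consider the sets $E=\prod_jE_j$ in which at most $h$ factors differ from $[0,1]$, each being a union of at most $q$ intervals. They cut at most $(d+1)^h(v+1)^{2qh}$ subsets out of $v$ points. Their VC dimension is therefore at most $Ch^2\ell\le C\ell^7$. It remains to find such a set $E\subset\{f\ne0\}$ of measure at least $\varepsilon^2/2$, or at least $\varepsilon^{1/r}$ when $M\le r!$.

Take $E_j=[0,1]$ if $f_j$ has no zero. By Remark 3.1, this leaves at most $h$ indices. For these, write $\rho_j=\|f_j\|_\infty$ and $\sigma_j=\|f_j\|_2$.

If $\rho_j\le1/L$, let $E_j$ be the open interval between a maximum point of $|f_j|$ and the nearest zero. Then $|E_j|\ge\rho_j/L\ge\sigma_j^2$. If $\rho_j>1/L$, then $\sigma_j\ge c$ by Lipschitz continuity. In this case divide $[0,1]$ into $q$ equal cells, and let $E_j$ be the union of those containing no zero. Outside $E_j$ we have $|f_j|\le L/q$, so
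$$|E_j|\ge\sigma_j^2-(L/q)^2\ge\Big(1-\frac1{2h}\Big)\sigma_j^2.$$
It follows that $|E|\ge\varepsilon^2/2$.

If $M\le r!$, there is an interval of length $\rho_j^{1/r}$ containing at most $r-1$ zeros of $f_j$ [7, Lemma 7]. Taking this interval without the zeros as $E_j$ gives $|E|\ge\|f\|_\infty^{1/r}\ge\varepsilon^{1/r}$. ■

The next statement is a standard result of compressed sensing [2, 4]. The alternative bound $d'$ on the number of rows comes from an invertible sign matrix.

**Lemma 3.3** *For all integers $d',s\ge1$ there is a matrix $\Phi$ with entries $\pm1$, with $d'$ columns and at most $C\min\{d',s\log(2d')\}$ rows, and a decoder $\Phi w\mapsto\hat w$, such that*
$$\|w-\hat w\|_{\ell_2}\le Cs^{-1/2}\sum_{j\notin H}|w_j|$$
*for all $w\in\mathbb R^{d'}$ and all index sets $H$ with $\#H\le s$.*

We use it to estimate a sum of small entries in the presence of a few arbitrary ones. It is important that the number of measurements does not depend on the size of the sum.

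**Lemma 3.4** *There are at most $Ch^2\log(2d')$ fixed linear functionals with coefficients $\pm1$ whose values at $w\in\mathbb R^{d'}$ determine a number $\Psi(w)$ with the following property. If $\#H\le2h$ and $|w_j|\le1$ for $j\notin H$, then*
$$\Big|\Psi(w)-\sum_{j\notin H}w_j\Big|\le\frac12\sum_{j\notin H}|w_j|+4h.$$

**Proof:** Apply Lemma 3.3 with $s=\lceil Ch^2\rceil\ge2h$ so large that
$$\tau:=\|w-\hat w\|_{\ell_\infty}\le\frac1{12h}\sum_{j\notin H}|w_j|.$$
Measure also $\sum_jw_j$. Let $S$ index the $\min\{2h,d'\}$ entries of $\hat w$ that are largest in modulus, and set $\Psi(w):=\sum_jw_j-\sum_{j\in S}\hat w_j$. Then
$$\Psi(w)-\sum_{j\notin H}w_j=\sum_{j\in S}(w_j-\hat w_j)+\sum_{j\in H\setminus S}w_j-\sum_{j\in S\setminus H}w_j.$$
If $j\in H\setminus S$, then $S$ contains an index outside $H$, and hence $|w_j|\le1+2\tau$. The right side is therefore at most $6h\tau+4h$ in modulus. ■

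## 4 The queries and the approximant

The algorithm depends on $\varepsilon$ and on an integer $n$ with
$$n^r\ge\max\{d,1/\varepsilon\}.\tag{4.1}$$
Set $\Lambda:=\ell^{8r}$, so that $h\le\Lambda$. Let $m$ be the least positive multiple of $r$, and $\nu$ the least positive multiple of $m$, such that
$$m^r\ge\Lambda\sqrt k/\varepsilon,\qquad\nu^r\ge d/\Lambda.\tag{4.2}$$
The set $Y:=\{i/\nu:0\le i<\nu\}$ is a disjoint union of $\nu/m$ shifted grids with $m$ points each. Two constants $c_1$ and $C_1$, depending only on $r$ and $M$, will be fixed in §5.

For $f\not\equiv0$ we write
$$\rho_j:=\|f_j\|_\infty,\qquad\rho:=\prod_j\rho_j=\|f\|_\infty,\qquad a_j:=-\log(|f_j|/\rho_j)\in[0,\infty].$$
We denote by $z[S,t]$ the point obtained from $z\in\Omega$ by replacing each coordinate in $S$ by $t$.

**Query 1:** Evaluate $f$ on $P$. Stop if all values vanish. Otherwise fix $z\in P$ with $f(z)\ne0$.

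**Query 2:** Find the set $Z_0$ of those $j$ for which $f_j$ has a zero in $Y$, as follows. For each $t\in Y$, query $z[S,t]$, where $S$ consists of the indices not yet placed in $Z_0$. The value is zero exactly when $f_j(t)=0$ for some $j\in S$. In that case find such a $j$ by bisecting $S$, place it in $Z_0$, and repeat with the same $t$. Stop as soon as $\#Z_0>h$.

The vectors $a(t):=(a_j(t))_{j\notin Z_0}$, $t\in Y$, are now finite. For $S$ disjoint from $Z_0$,
$$\log|f(z[S,t'])|-\log|f(z[S,t])|=\sum_{j\in S}\big(a_j(t)-a_j(t')\big).$$
A functional with coefficients $\pm1$ can thus be evaluated at $a(t)-a(t')$ from two queries for $t$ and two for $t'$. If the vectors are empty, no queries are needed and we take $\Psi=0$.

**Query 3:** Make these queries for every $t\in Y$ and every functional of Lemma 3.4. Compute
$$U(t):=\max\Big\{0,\ 4C_1\Lambda+2\max_{t'\in Y}\Psi\big(a(t)-a(t')\big)\Big\}.$$
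Among the $\nu/m$ shifted grids, choose a grid $T$ on which the mean of $U$ is least. Stop if this mean exceeds $8C_1\Lambda$. Otherwise let $t_0$ minimize $U$ on $T$.

**Query 4:** For each $t\in T$, obtain an estimate $\hat w(t)$ of $w(t):=a(t)-a(t_0)$ from Lemma 3.3 with
$$s=s_t:=2h+\lceil\Lambda^3\varepsilon^{-2}U(t)\rceil.$$
Define
$$Z:=Z_0\cup\Big\{j\notin Z_0:\max_T\hat w_j-\min_T\hat w_j\ge\frac3{10\lambda}\Big\},\qquad R:=\{1,\dots,d\}\setminus Z.$$
Stop if $\#Z>h$.

**Query 5:** For $j\in Z$ and $t\in T$, query $z[\{j\},t]$, which gives $f_j(t)/f_j(z_j)$. For $j\in Z$, let $y_j$ maximize $|f_j|$ on $T\cup\{z_j\}$. For $j\in R$, put $y_j:=z_j$. The value $f(y)$ is then known and nonzero. Query the diagonal $D(t):=f(y[R,t])$ at the nodes of $Q_n$, and put
$$G:=\exp(Q_n\log|D|),$$
with $G=0$ if $D$ vanishes at a node. Stop if $G<c_1\varepsilon$.

Query 2 uses at most $\nu+Ch\ell$ values, and Query 3 at most $C\nu h^2\ell\le C\nu\ell^7$. Because of the test in Query 3, Query 4 uses at most
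$$C\sum_{t\in T}\min\{d,s_t\ell\}\le Cmk\Lambda^4\ell$$
values. Query 5 uses at most $hm+n$. Since $\nu\le m+d^{1/r}\ell^{-8}$, the total for any input is at most
$$n+Cd^{1/r}\ell^{-1}+C\ell^Ck^{1+\frac1{2r}}\varepsilon^{-1/r}+\#P.\tag{4.3}$$

The approximant is defined as follows.

**Case 1:** If one of the stopping rules applies, set $\tilde f:=0$.

**Case 2:** Otherwise, let $\mathcal I$ be the interpolation operator on $T$, put $b_j:=\mathcal I\hat w_j-\int_0^1\mathcal I\hat w_j$, and set
$$\tilde f(x):=\operatorname{sign}(f(y))\,G\prod_{j\in Z}\frac{(\mathcal If_j)(x_j)}{f_j(y_j)}\prod_{j\in R}e^{-b_j(x_j)}.\tag{4.4}$$
This function is determined by the queries and again has rank one.

## 5 Error of the approximant

**Theorem 5.1** *Let $\varepsilon\le\varepsilon_0(r,M)$ and assume (4.1). Then every $f\in\mathcal F^r(M)$ satisfies*
$$\|f-\tilde f\|_2\le C(\varepsilon+dn^{-r}).\tag{5.1}$$
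*Moreover, for $1\le p<\infty$,*
$$\|f-\tilde f\|_p\le C(p)\varepsilon^{1/p}+\exp\big((\kappa_rM+\omega)dn^{-r}\big)-1.\tag{5.2}$$
*Here $\omega=\omega(\varepsilon,d)\ge0$ is independent of $f$ and $n$, and tends to zero as $d\to\infty$ for fixed $\varepsilon$.*

We prepare the proof with two lemmas. Call an index $j$ *heavy* if $\|a_j\|_\infty>1/\lambda$, and *light* otherwise. Note that $f_j$ dips whenever $\|a_j\|_\infty\ge1/(10\lambda)$. For a set $S$ of light indices put $A_S(t):=\sum_{j\in S}a_j(t)$, and let $A$ be the sum over all light indices.

Since $\rho_j\le1$, we have $\sum_j1/\rho_j\le d-1+1/\rho$. Lemma 2.1(ii), Lemma 2.2 and (4.1) therefore give
$$\|A_S^{(r)}\|_\infty\le C\Big(d+\frac1\rho\Big),\qquad\Big|\int A_S-Q_nA_S\Big|\le Cn^{-r}\Big(d+\frac1\rho\Big)\le C\Big(1+\frac\varepsilon\rho\Big).\tag{5.3}$$
Let $C_2$ bound the last expression for $\rho\ge\varepsilon$, and fix $c_1:=\frac12e^{-2-C_2}$. We call $f$ *tame* if $\rho\ge c_1\varepsilon$, at most $2h$ indices are heavy, and $\int A\le h$.

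**Lemma 5.2** *If $\|f\|_2\ge\varepsilon$, then $f$ is tame and $\rho e^{-\int A}\ge e^{-2}\varepsilon$. Every $f$ that leads to Case 2 is also tame.*

**Proof:** For light $j$ we have $e^{-2a_j}\le1-2(1-1/\lambda)a_j$. Thus $\|f\|_2\ge\varepsilon$ implies
$$\varepsilon\le\rho\exp\Big(-(1-1/\lambda)\int A\Big).$$
This gives $\rho\ge\varepsilon$, $\int A\le2\lambda\le h$, and $\rho e^{-\int A}\ge e^{-2}\varepsilon$. Remark 3.1 bounds the number of heavy indices.

In Case 2 we have $\rho\ge G\ge c_1\varepsilon$. Since $|D(t)|\le\prod_{j\in R}|f_j(t)|$, we also have
$$\sum_{j\in R}Q_n\log|f_j|\ge\log(c_1\varepsilon)\ge-2\lambda.\tag{5.4}$$
By Remark 3.1, $R$ contains at most $h$ heavy indices. As $\#Z\le h$, there are at most $2h$ in all. Finally $a_j\le-\log|f_j|$, so by (5.3) and (5.4) the light indices in $R$ contribute at most $2\lambda+C$ to $\int A$. Those in $Z$ contribute at most $h/\lambda$. The total is at most $h$. ■

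**Lemma 5.3** *Suppose that $f$ is tame and that the algorithm passes Queries 1 and 2. For a suitable $C_1=C_1(r,M)$, it then passes Query 3, and*
$$\frac1m\sum_{t\in T}A(t)\le C\Lambda,\qquad\frac1m\sum_{t\in T}\|w(t)-\hat w(t)\|_{\ell_2}^2\le C\varepsilon^2,\qquad\max_{t\in T}\|w(t)-\hat w(t)\|_{\ell_2}\le\frac1{10\lambda}.\tag{5.5}$$
*The set $Z$ contains every heavy index, and $f_j$ dips for every $j\in Z$. Also, $\max_T|f_j|\ge(1-\frac1{2h})\rho_j$ for every $j$.*

**Proof:** By (2.2), (4.2) and (5.3),
$$\frac1\nu\sum_{t\in Y}A(t)\le C\big(h+\nu^{-r}(d+1/\rho)\big)\le C_1\Lambda,$$
and this fixes $C_1\ge8$. All indices in $Z_0$ are heavy. Let $H$ consist of the other heavy indices. Lemma 3.4 gives
$$\tfrac12A(t)-\tfrac32A(t')-4h\le\Psi\big(a(t)-a(t')\big)\le\tfrac32A(t)+4h.$$
Some $t'\in Y$ has $A(t')\le C_1\Lambda$, and $8h\le C_1\Lambda$. Hence
$$A(t)\le U(t)\le3A(t)+5C_1\Lambda,\qquad t\in Y.$$
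The mean of $U$ on $Y$, and therefore on $T$, is at most $8C_1\Lambda$. So Query 3 is passed, and the first bound in (5.5) holds.

Next, $\sum_{j\notin H}|w_j(t)|\le A(t)+A(t_0)\le2U(t)$ for $t\in T$. Lemma 3.3 yields
$$\|w(t)-\hat w(t)\|_{\ell_2}^2\le CU(t)^2/s_t\le C\varepsilon^2\Lambda^{-3}U(t).$$
Averaging gives the second bound. Since $U(t)\le8C_1m\Lambda$ and $m\le C\Lambda\varepsilon^{-2}$, the right side is also at most $C/\Lambda\le C\lambda^{-8}$. This gives the third bound.

Every point of $[0,1]$ is within $1/m$ of $T$. By Lemma 2.1(i), the function $|f_j|/\rho_j$ changes by at most $L\rho^{-1/r}/m\le C\ell^{-8}$ over this distance. This proves the assertion about $\max_T|f_j|$. It also shows that, for $j\in H$, the oscillation of $a_j$ on $T$ is at least $1/(2\lambda)$.

By (5.5), the oscillations of $a_j$ and $\hat w_j$ on $T$ differ by at most $2/(10\lambda)$. Thus $H\subset Z$, and every $j\in Z$ has $\|a_j\|_\infty\ge1/(10\lambda)$. ■

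### 5.1 Proof of Theorem 5.1 when the algorithm stops

We claim that $\|f\|_2<\varepsilon$. Suppose not. Then $f$ is tame, and Query 1 succeeds by Lemma 3.2. Remark 3.1 and Lemma 5.3 show that the algorithm does not stop in Queries 2–4, and that all indices in $R$ are light. By Lemmas 5.2 and 5.3 and by (5.3),
$$G=\prod_{j\in Z}|f_j(y_j)|\prod_{j\in R}\rho_j\cdot e^{-Q_nA_R}\ge\frac\rho2\,e^{-\int A-C_2}\ge c_1\varepsilon.$$
So it does not stop in Query 5 either, which is a contradiction.

Since $|f|\le1$, we get $\|f\|_p\le\|f\|_1^{1/p}\le\varepsilon^{1/p}$. Both estimates follow in Case 1.

### 5.2 Proof of Theorem 5.1 when all tests are passed

Now $f$ is tame and all indices in $R$ are light. In particular, the corresponding factors have constant sign. Put
$$g(x):=\prod_{j\in Z}f_j(x_j)\prod_{j\in R}\rho_j\operatorname{sign}f_j,\qquad W(x):=\sum_{j\in R}a_j(x_j)\ge0.$$
Define $\tilde g$ in the same way as $g$, with $\mathcal If_j$ in place of $f_j$ for $j\in Z$. Then $|g|\le\rho$ and
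$$\|g-\tilde g\|_\infty\le(1+Cm^{-r})^h-1\le C\varepsilon.$$
Formula (4.4) gives
$$f=ge^{-W},\qquad\tilde f=\tilde ge^{-W}e^{\Delta+X},$$
where
$$\Delta:=\int A_R-Q_nA_R,\qquad X(x):=\sum_{j\in R}X_j(x_j),\qquad X_j:=a_j-\int a_j-b_j.$$
By (5.3), $|\Delta|\le C$. Therefore
$$|f-\tilde f|\le C\varepsilon e^X+C\rho|e^X-1|+\rho|e^\Delta-1|.\tag{5.6}$$

We first estimate $X$. The function $X_j$ is obtained from
$$(a_j-\mathcal Ia_j)+\mathcal I(w_j-\hat w_j)$$
by subtracting its mean. Thus (2.3) and (5.5) give $|X_j|\le C/\lambda\le1$ and
$$V:=\sum_{j\in R}\|X_j\|_2^2\le2\sum_{j\in R}\|a_j-\mathcal Ia_j\|_2^2+C\varepsilon^2.$$
Lemma 2.1(ii), (2.3), (4.2) and (5.5) also give
$$\max_{j\in R}\|a_j-\mathcal Ia_j\|_\infty\le\frac{C\varepsilon}{\rho\Lambda\sqrt k},\qquad\sum_{j\in R}\|a_j-\mathcal Ia_j\|_1\le\int A+\frac Cm\sum_{t\in T}A(t)\le C\Lambda.$$
If $k=d$, we square the first bound and sum over $j$. If $k=\varepsilon^{-2}$, we multiply the two bounds. In both cases
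$$V\le C\varepsilon^2/\rho^2\le C.$$

Under Lebesgue measure, the $X_j(x_j)$ are independent, have mean zero, and are bounded by one. Hence $\int e^{qX}\le e^{C(q)V}$ for $q\ge1$. Jensen's inequality gives $\int e^X\ge1$, so
$$\|e^X-1\|_2^2\le\int e^{2X}-1\le CV\le C\varepsilon^2/\rho^2.$$
For $p>2$, the Cauchy–Schwarz inequality gives
$$\|e^X-1\|_p^p\le\|e^X-1\|_2\,\|e^X-1\|_{2p-2}^{p-1}\le C(p)\varepsilon/\rho.$$
The first two terms of (5.6) are therefore at most $C\varepsilon$ in $L_2$, and at most $C(p)\varepsilon^{1/p}$ in $L_p$. By (5.3), the third term is at most $C\rho|\Delta|\le Cdn^{-r}$. This proves (5.1).

For (5.2) we bound $\Delta$ more precisely. Let $\gamma:=d^{-1/(3r)}$. For $d\ge d_0(r,M)$ we have $\gamma\le1/2$ and $n\ge d^{1/r}\ge C/\gamma$. By (2.5) and (5.4), at most $C\lambda\gamma^{-2}$ indices $j\in R$ have $\min|f_j|<1-\gamma$. We apply Lemma 2.1(ii) to these and Lemma 2.1(iii) to the others, and find
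$$\|A_R^{(r)}\|_\infty\le(M+C\gamma)d+C\lambda\gamma^{-2}\varepsilon^{-1}.$$
For fixed $\varepsilon$, the right side is $Md+o(d)$. Lemma 2.2 now gives $|\Delta|\le(\kappa_rM+\omega)dn^{-r}$ with $\omega(\varepsilon,d)\to0$. For $d<d_0$, the same inequality holds with $\omega=C/\varepsilon$ by (5.3). Since $\rho|e^\Delta-1|\le e^{|\Delta|}-1$, (5.2) follows. ■

## 6 Optimality

The first lower bound rests on a theorem of Motornyi [8]. It states that every quadrature rule with at most $q$ nodes has worst case error at least $\kappa_rq^{-r}$ on the 1-periodic functions with $\|u^{(r)}\|_\infty\le1$. The same is then true without periodicity.

By the Smolyak–Bakhvalov lemma (see [9]), the least error for given nodes equals the supremum of $\int u$ over the functions of the class that vanish at these nodes. If there are at least $r$ distinct nodes, this supremum is attained, by compactness. After scaling, any set of at least $r$ and at most $q$ points in $[0,1]$ therefore admits a function $u$ that vanishes on it and satisfies
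$$\|u^{(r)}\|_\infty\le M,\qquad\int_0^1u=\kappa_rMq^{-r}.\tag{6.1}$$

**Theorem 6.1** *For all $d\ge1$ and $0<\varepsilon<1$,*
$$n_1(\varepsilon,d)\ge\big(1-C\varepsilon^{1/(r+1)}\big)\,(\kappa_rMd/\varepsilon)^{1/r}.$$

**Proof:** Put $\gamma:=\varepsilon^{1/(r+1)}$. Let $K\ge r$ be the least integer for which $\beta:=M(r/K)^r\le\gamma/d$. Then $K\le C(d/\gamma)^{1/r}$.

Take an algorithm with at most $N$ queries and $L_1$ error at most $\varepsilon$, and run it on the constant $(1-\beta)^d$. For each $j$, choose $u_j$ as in (6.1), with $q=N+K$, so that it vanishes at the $j$-th coordinates of the queries and at $1/K,2/K,\dots,1$.

Every point of $[0,1]$ lies in an interval of length $r/K$ containing $r$ of these zeros. The error formula for polynomial interpolation gives $|u_j|\le\beta$. Hence
$$f^\pm(x):=\prod_{j=1}^d\big(1-\beta\pm u_j(x_j)\big)$$
belong to $\mathcal F^r(M)$. Both produce the same answers as the constant, so the algorithm gives the same output for both. With $\mu:=\kappa_rM(N+K)^{-r}$, we obtain
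$$2\varepsilon\ge\int(f^+-f^-)=(1-\beta+\mu)^d-(1-\beta-\mu)^d\ge2d\mu(1-\beta)^{d-1}\ge2(1-\gamma)d\mu.$$
Thus $N\ge((1-\gamma)\kappa_rMd/\varepsilon)^{1/r}-K$. Since $(d/\gamma)^{1/r}=\gamma(d/\varepsilon)^{1/r}$, the theorem follows. ■

The second lower bound concerns the shape of $f$ rather than its integral. It uses the classical vertex argument for sections of a cube.

**Theorem 6.2** *For all $d\ge1$ and $\varepsilon\le\varepsilon_0(r,M)$,*
$$n_1(\varepsilon,d)\ge c\,k^{1+\frac1{2r}}\varepsilon^{-1/r}.$$

**Proof:** Fix a smooth function $\varphi$ with compact support in $(0,1)$, $\int\varphi=0$ and $\|\varphi\|_\infty=1$. Let $q\le d$ and $m$ be positive integers. Put $b:=c_2m^{-r}$, and suppose for the moment that $qb\le1$. For $\theta\in[-1,1]^{q\times m}$ define
$$u_j(t):=b\sum_{i=0}^{m-1}\theta_{ji}\varphi(mt-i),\qquad f_\theta(x):=\prod_{j=1}^qe^{u_j(x_j)-b}.$$
We have $|u_j|\le b$ and $\|u_j^{(s)}\|_\infty\le Cc_2$ for $s\le r$. Thus $f_\theta\in\mathcal F^r(M)$ if $c_2=c_2(r,M)$ is small.

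Run an algorithm with $N\le qm/2$ queries on $f_0$. Agreement of $f_\theta$ with the answers imposes $N$ homogeneous linear equations on $\theta$. A vertex of the resulting section of the cube has at least $qm/2$ entries equal to $\pm1$.

For such a vertex, let $X(x):=\sum_ju_j(x_j)$. The summands are independent and have mean zero, so
$$\|X\|_2^2\ge cqb^2,\qquad\|X\|_4^4\le3q^2b^4.$$
Hölder's inequality gives $\|X\|_1\ge\|X\|_2^3/\|X\|_4^2\ge c\sqrt q\,b$. Since $|X|\le qb\le1$, we have $|f_\theta-f_0|\ge e^{-2}|X|$. The algorithm therefore has error at least $c_3\sqrt q\,m^{-r}$ on one of these two functions.

Now choose
$$q:=\min\{d,\lfloor c_4\varepsilon^{-2}\rfloor\},\qquad m:=\Big\lfloor\Big(\frac{c_3\sqrt q}{2\varepsilon}\Big)^{1/r}\Big\rfloor.$$
Both are positive for small $\varepsilon$, and $qb\le C\sqrt q\,\varepsilon\le1$ if $c_4$ is small. The error is then at least $2\varepsilon$. Hence $n_1(\varepsilon,d)>qm/2$, which gives the assertion. ■

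The orthant argument of [10] shows that the exponent 2 in Lemma 3.2 cannot be lowered uniformly in $M$.

**Proposition 6.3** *For each $0<\vartheta<2$ there is $M_0(r,\vartheta)$ such that, for $M\ge M_0$, $d\ge1$ and $0<\varepsilon<1$,*
$$n_2(\varepsilon,d)\ge\min\{2^d,\varepsilon^{-\vartheta}/2\}.$$

**Proof:** Choose two smooth functions with values in $[0,1]$, disjoint supports, and $L_2$ norms greater than $2^{-1/\vartheta}$. They are admissible for large $M$. Form their products in the first $q:=\min\{d,\lfloor\vartheta\log_2(1/\varepsilon)\rfloor\}$ variables. These are $2^q$ disjointly supported functions of norm greater than $\varepsilon$. If fewer than $2^q$ queries are answered by zero, one such product $g$ vanishes at all of them. The algorithm then cannot distinguish $g$ from $-g$. ■

We can now prove the results announced in the introduction.

**Theorem 6.4** *Let $r\ge1$ and $M>0$.*

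(i) *Formula (1.2) holds for every $1\le p<\infty$.*

(ii) *Let $1\le p\le2$, $d\ge1$ and $\varepsilon\le\varepsilon_0(r,M)$. Then the lower bound in (1.3) holds. The upper bound holds if $M\le r!$ or $d\ge\varepsilon^{-2}$, and in all other cases it holds after adding $C\ell^8\varepsilon^{-2}$.*

**Proof:** Since $n_p\ge n_1$, all lower bounds follow from Theorems 6.1 and 6.2.

For the upper bound in (ii), run the algorithm with tolerance $\varepsilon'=c\varepsilon$ and $n=\lceil(d/\varepsilon')^{1/r}\rceil$. For small $c$, (5.1) gives error at most $\varepsilon$. The cost is bounded by (4.3) and Lemma 3.2. If $M\le r!$ or $d\ge\varepsilon^{-2}$, the term $\#P$ is absorbed by the second term of (1.3).

For the upper bound in (i), fix $\gamma\in(0,1)$ and $\varepsilon<\min\{\gamma/2,\kappa_rM\}$. Choose a tolerance $\varepsilon'\le\varepsilon_0$, independent of $d$, with $C(p)(\varepsilon')^{1/p}\le\gamma\varepsilon/2$. Take
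$$n:=\Big\lceil\Big(\frac{\kappa_rMd}{(1-\gamma)\varepsilon}\Big)^{1/r}\Big\rceil.$$
Condition (4.1) holds for $\varepsilon'$ once $d$ is large. By (5.2), the upper limit of the worst case error as $d\to\infty$ is at most
$$\gamma\varepsilon/2+e^{(1-\gamma)\varepsilon}-1<\varepsilon.$$
By (4.3), the cost is $n+o(d^{1/r})$. The inner upper limit in (1.2) is therefore at most $(1-\gamma)^{-1/r}$. Letting $\varepsilon\to0$ and then $\gamma\to0$ completes the proof. ■

The two functions in the proof of Theorem 6.1 are separated by their integrals, and an $L_1$ approximation yields an approximation of the integral. Formula (1.2) therefore also holds for the number of deterministic adaptive queries needed to integrate functions in $\mathcal F^r(M)$. We have not determined the correct power of the logarithm in (1.3), the joint order in $d$ and $\varepsilon$ for $p>2$, or the exact order for all $d<\varepsilon^{-2}$ when $M>r!$.
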